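\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Newton's method for the smallest eigenvalue from a random start: dimension two is exceptional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Newton's method for the functional $\frac12\langle x,(A+\gamma I)x\rangle-\gamma\|x\|$, whose nonzero critical points are eigenvectors of $A$. Y.~Kim observed numerically that it often finds the smallest eigenvalue from a random start. We ask whether this survives mesh refinement, and show that the answer is not monotone in the space dimension. Let $A$ be the $N\times N$ finite difference Laplacian on a box with random side lengths, and let the starting point be Gaussian. In dimensions one and three, with probability bounded away from zero, at most five steps lead into an explicit region of convergence to the smallest eigenvalue. In dimension two, the eigenvalue estimate after any fixed number $k\ge2$ of steps is $(\log N)^{1+o(1)}$ with probability tending to one, and for $k\ge5$ the probability of success within $k$ steps lies between two powers of $1/\log N$. The results hold for all matrices satisfying a Weyl estimate and a condition on spectral gaps.
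\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric $N\times N$ matrix with eigenvalues $0<\lambda_1<\lambda_2\le\dots\le\lambda_N$. Eigensolvers that update their shift at every step are fast, but give little control over which eigenvalue is computed. Kim \cite{Kim} studied the functional
\[
F(x)=\frac12\langle x,Ax\rangle+\frac\gamma2\|x\|^2-\gamma\|x\|,\qquad\gamma>0,
\]
which is of a type introduced by Auchmuty \cite{Au}, together with the undamped Newton iteration and its eigenvalue estimate
\begin{equation}\label{newton}
x_{k+1}=x_k-\nabla^2F(x_k)^{-1}\nabla F(x_k),\qquad
\lambda^{(k)}=\gamma\Big(\frac1{\|x_k\|}-1\Big).
\end{equation}
Newton's method is attracted by nondegenerate saddle points as well as by minimizers, so it has no evident reason to prefer $\lambda_1$. Yet for the Laplacian on an L-shaped domain, it found $\lambda_1$ from 53 of 100 random starting points on one grid and from 67 of 100 on a finer one, while the Rayleigh quotient iteration returned large eigenvalues \cite[Fig.~9]{Kim}. This raises a question: ``Does Newton's method, started at random, keep finding the smallest eigenvalue in a few steps as the mesh is refined?''

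The closest earlier result is the theorem in \cite{Kim} that, apart from degenerate cases, convergence of $\|x_k\|$ to a positive limit implies convergence of $x_k$ to an eigenvector. It does not say which one. For the Rayleigh quotient iteration there are the global convergence theorem of Kahan and Parlett (see \cite{Pa}) and deterministic criteria that locate the limit \cite{BF}. Random starts are well understood for power and Lanczos methods \cite{KW,DT}, where no shift moves through the spectrum. The mesh independence principle for Newton's method \cite{ABPR} is local, and a Gaussian vector is far from any smooth eigenfunction; compare the experiments on preconditioned inverse iteration in \cite[Section 6.1.2]{AKSV}. We know of no earlier estimate of the probability that \eqref{newton} selects $\lambda_1$.

For a Gaussian start and spectra without abnormally many large gaps, we prove that the answer is yes in dimensions one and three, and no in dimension two. The failure in dimension two is only logarithmic, so it is compatible with high success rates on grids of practical size. It concerns a bounded number of steps: for unlimited iteration in dimension two we obtain only a lower bound.

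Section 2 rewrites \eqref{newton} as a shifted inverse iteration and collects the basic estimates. Section 3 states and proves the main theorem. Section 4 verifies its hypotheses for finite difference Laplacians.

\section{Newton's method on a finite dimensional space}

Put $M=A+\gamma I$, $m_j=\lambda_j+\gamma$ and $\Delta=\lambda_2-\lambda_1$. We work in an orthonormal eigenbasis $e_1,\dots,e_N$. For $x\ne0$ we write
\[
y=x/\|x\|,\qquad\sigma=\gamma/\|x\|,\qquad\rho(y)=\langle y,My\rangle,
\]
so that $\lambda^{(k)}=\sigma_k-\gamma$. The subscript $+$ denotes the next iterate, and $|E|$ is the Lebesgue measure of $E\subset\R$.

\subsection{A region of convergence}

\begin{lemma}\label{lem:form}
For almost every $x_0$, all iterates are defined, no $\sigma_k$ is an eigenvalue of $M$, and
\[
y_{k+1}=\pm\frac{(M-\sigma_k)^{-1}y_k}{\|(M-\sigma_k)^{-1}y_k\|},\qquad
\sigma_{k+1}=\langle y_k,My_{k+1}\rangle>0.
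\]
\end{lemma}

\begin{proof}
The Hessian $H=M-\sigma I+\sigma yy^T$ satisfies $Hy=My$, so the Newton equation is $Hx_+=\gamma y$. Hence $(M-\sigma)x_+$ is a multiple of $y$ and $\langle My,x_+\rangle=\gamma$. This gives the formulas.

If $\sigma$ is not an eigenvalue, then $\det H=\det(M-\sigma)\langle y,M(M-\sigma)^{-1}y\rangle$. Up to sign, a step is the diffeomorphism $(y,\sigma)\mapsto(y_+,\sigma)$ followed by $(y_+,\sigma)\mapsto(y_+,\sigma_+)$, where
\[
\sigma_+^2=\langle(M-\sigma)y_+,My_+\rangle^2/\|(M-\sigma)y_+\|^2 .
\]
Unless $y_+$ is an eigenvector, this is a nonconstant rational function of $\sigma$, and $H$ is singular only at its unique zero. By Fubini's theorem, the exceptional points form a null set and preimages of null sets are null.
\end{proof}

Let $\tau=m_1+\Delta/2$, and define
\[
\cR=\{x\neq 0:\max(\sigma,\rho(y))<\tau\},\qquad T=\inf\{k:x_k\in\cR\}.
\]
This is the analogue of the familiar midpoint criterion for the Rayleigh quotient iteration.

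\begin{lemma}\label{lem:trap}
The orbits in Lemma \ref{lem:form} have the following properties.
\begin{enumerate}
\item If $\max(\sigma,\rho(y))\le\tau'<\tau$, then the same holds for $x_+$, and the tangent of the angle with $\R e_1$ is multiplied by at most
$\max\big(\frac{m_1}{m_2},\frac{\tau'-m_1}{m_2-\tau'}\big)<1$.
\item The orbit converges to a global minimizer $\pm\gamma e_1/m_1$ if and only if $T<\infty$.
\item If $|\sigma-m_1|\le\frac\Delta5|\langle y,e_1\rangle|$, then $\max(\sigma_+,\rho(y_+))\le m_1+\frac25\Delta$, so $x_+\in\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\sigma<\tau$, the factors $(m_j-\sigma)^{-2}$ are nonincreasing in $j$. This gives the bound on the angle and, by Chebyshev's sum inequality, $\rho(y_+)\le\rho(y)$. By Cauchy--Schwarz, $\sigma_+\le\sqrt{\rho(y)\rho(y_+)}\le\rho(y)$. This proves part 1.

If $T<\infty$, then $y_k$ approaches $\{\pm e_1\}$. The sign stabilizes because $\langle y_k,My_{k+1}\rangle>0$, and then $\sigma_k\to m_1$. Conversely, the minimizers lie in the open set $\cR$.

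In part 3, $\|(M-\sigma)y_+\|=\|(M-\sigma)^{-1}y\|^{-1}\le\Delta/5$. Therefore both $\sigma_+$ and $\rho(y_+)$ are at most $\|My_+\|\le m_1+\frac25\Delta$.
\end{proof}

\subsection{A random starting point}

From now on $\gamma$ is fixed, $x_0$ is a standard Gaussian vector, and $A=A_N$ belongs to a family with $N\to\infty$. The matrix may be deterministic, or random and independent of $x_0$. For $d\in\{1,2,3\}$ we consider two hypotheses, with $C$ independent of $N$.

\medskip\noindent
{\bf (W)} Always $C^{-1}j^{2/d}\le\lambda_j\le Cj^{2/d}$ for all $j$, and $\Delta\ge C^{-1}$.

\medskip\noindent
{\bf (G)} For $C\le t\le N^{0.6}$ and $1\le h\le t^{1/3}$,
\[
\E\,\big|\{s\in[t,2t]:[s,s+ht^{1-d/2}]\text{ contains no }\lambda_j\}\big|\le Ct/h .
\]

The mean spacing near $t$ is of order $t^{1-d/2}$, so (G) says that gaps much longer than the mean occupy a small part of the line. We always assume (W), and use (G) only for $d=2,3$. The positive constants $c,C$ may change from line to line, $\asymp$ means comparability up to such constants, and $N$ is large.

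Write $x_0=\|x_0\|g/\|g\|$, where $g$ is standard Gaussian and independent of $\|x_0\|$. We discard the exponentially unlikely event $\|x_0\|<2$ and condition on $\|x_0\|$. Then $\sigma_0\le m_1/2$ is a constant, and all estimates will be uniform in it. Set
\[
w_j=g_j^2,\qquad w'=(w_2,\dots,w_N),\qquad u_j=\frac{w_j}{(m_j-\sigma_0)^2},
\]
and note that $w_j\le u_jm_j^2\le4w_j$ and $\E\sum u_j\le C$. Define $\phi_0=1$ and
\[
\phi_k(m)=\frac1{m-\sigma_0}\prod_{i=1}^{k-1}\frac{\sigma_i}{\sigma_i-m}\qquad(k\ge1).
\]
By Lemma \ref{lem:form}, $y_k$ is parallel to $z_k=\phi_k(M)g$, and
\begin{equation}\label{rec}
\sigma_{k+1}=\frac{|q_k|}{\sqrt{n_kn_{k+1}}},\qquad
n_k=\|z_k\|^2,\quad q_k=\langle z_k,Mz_{k+1}\rangle .
\end{equation}
In particular $n_1=\sum u_j$.

\begin{lemma}\label{lem:first}
Fix $A$ and $w'$ with $N/2\le\sum_{j\ge2}w_j\le3N$. In the range $n_1\le\sqrt N$,
\[
\frac N2\le\sigma_1^2n_1\le16N,\qquad
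-\frac1{n_1}\le\frac{\partial\log\sigma_1}{\partial u_1}\le-\frac1{4n_1}.
\]
Hence, on this range, the conditional density of $\sigma_1$ is comparable to $n_1f_1(u_1)/\sigma_1$, where $f_1$ is the density of $u_1$.
\end{lemma}

\begin{proof}
We have $\sigma_1^2n_1=q_0^2/n_0$, with $n_0\le q_0\le2n_0$ and $N/2\le n_0\le4N$. The logarithmic derivative equals $-1/(2n_1)+O(1/N)$.
\end{proof}

The terms with $j\ge2$ contribute $Q(\sigma_1)$ to $q_1$ and $a(\sigma_1)^2$ to $n_2$, where
\[
Q(s)=\sum_{j\ge2}\frac{u_jm_js}{s-m_j},\qquad
a(s)=\Big(\sum_{j\ge2}\frac{u_js^2}{(s-m_j)^2}\Big)^{1/2}.
\]
For $0<s\le V$, with all sums restricted to $j\ge2$,
\begin{align}
Q(s)&=\sum_{m_j\le2V}u_jm_j+\sum_{m_j\le2V}\frac{u_jm_j^2}{s-m_j}
+O\Big(V\sum_{m_j>2V}u_j\Big),\label{Q}\\
a(s)^2&\le4\sum u_j+16\sum_{m_j\le2V}\frac{w_j}{(s-m_j)^2}.\label{a}
\end{align}
The singular sums are controlled by two classical weak type estimates.

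\begin{lemma}\label{lem:weak}
Consider $J$ real points $m_j$ with weights $\beta_j\ge0$ of total mass $W$. For $t>0$,
\[
\Big|\Big\{s:\Big|\sum\frac{\beta_j}{s-m_j}\Big|>t\Big\}\Big|=\frac{2W}t,\qquad
\Big|\Big\{s:\sum\frac{\beta_j}{(s-m_j)^2}>t^2\Big\}\Big|\le\frac{4\sqrt{JW}}t .
\]
\end{lemma}

\begin{proof}
The first statement is Boole's identity; see \cite[Proposition 2.6]{AW}. For the second, remove the intervals $|s-m_j|<\eta$ and apply Markov's inequality on the rest. This gives $2J\eta+2W/(\eta t^2)$. Take $\eta=\sqrt{W/J}/t$.
\end{proof}

\section{The smallest eigenvalue under mesh refinement}

\begin{theorem}\label{main}
Assume {\rm(W)}. The following hold for all large $N$.
\begin{enumerate}
\item If $d=1$, then $\Pp(T\le3)\ge c$.
\item If $d=3$ and {\rm(G)} holds, then $\Pp(T\le5)\ge c$.
\item If $d=2$, then $\Pp(T\le5)\ge c/(\log N)^2$. Under {\rm(G)}, this improves to $c/\log N$.
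\item If $d=2$ and {\rm(G)} holds, then for every fixed $k\ge2$ and $\eps>0$ there is $\delta>0$ such that
\[
\Pp\big((\log N)^{1-\eps}\le\lambda^{(k)}\le(\log N)^{1+\eps}\big)\ge1-(\log N)^{-\delta}.
\]
In particular $\Pp(T\le k)\le(\log N)^{-\delta_k}$ for some $\delta_k>0$.
\end{enumerate}
\end{theorem}

In the proofs of parts 1--3, the orbit enters $\cR$ with a margin independent of $N$. By Lemma \ref{lem:trap}, it then converges at a rate that does not deteriorate with $N$.

Here is an informal explanation. The first shift $\sigma_1$ has order $\sqrt N$, and the second has order $|q_1|/(1+a(\sigma_1))$. The numerator behaves like $\sum_{m_j\le\sqrt N}1/m_j$, while $a(\sigma_1)$ behaves like the density of eigenvalues near $\sqrt N$:
\[
\begin{array}{c|ccc}
 &d=1&d=2&d=3\\ \hline
|q_1|&1&\log N&N^{1/4}\\
a(\sigma_1)&N^{-1/4}&1&N^{1/4}\\
\sigma_2&1&\log N&1
\end{array}
\]
For $d=3$ the two divergences cancel, and we must show that the next steps remove the large high frequency part of $y_2$. For $d=2$ we must show that the later shifts stay near $\log N$.

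\subsection{Dimension one}

\begin{proof}[Proof of Theorem \ref{main}, part 1]
By Lemma \ref{lem:first}, outside an event of arbitrarily small probability, $\sigma_1$ lies in $[V/C,V]$ with $V\asymp\sqrt N$ and has conditional density $O(1/V)$ given $A,w'$. We have
\[
\|z_2-z_1\|^2=\sum\frac{u_jm_j^2}{(\sigma_1-m_j)^2},\qquad
q_1-\langle z_1,Mz_1\rangle=\sum\frac{u_jm_j^2}{\sigma_1-m_j}.
\]
The terms with $j=1$ or $m_j>2V$ contribute $o(1)$ in probability. There are $O(\sqrt V)$ other terms, of expected total weight $O(\sqrt V)$, so by Lemma \ref{lem:weak} they also contribute $o(1)$. Thus $y_2=\pm y_1+o(1)$ and $\sigma_2=\rho(y_1)+o(1)$ in probability.

Fix $0<\beta<1/2$ and suppose that $\rho(y_1)\le\tau'=m_1+\beta\Delta$. Then $\langle y_1,e_1\rangle^2\ge1/2$. The matrix $B=(m_1-\sigma_2)(M-\sigma_2)^{-1}$ satisfies $\|MB\|=O(1)$ and $\|By_1\|^2\ge1/2$. Hence replacing $y_2$ by $\pm y_1$ changes $\rho(y_3)$ and $\sigma_3$ by $o(1)$. By the proof of Lemma \ref{lem:trap}, both are at most $\tau'+o(1)$. Therefore
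$\Pp(T\le3)\ge\Pp(\rho(y_1)\le\tau')-o(1)$.

The last event is $w_1\ge X$, where
$X=(m_1-\sigma_0)^2(\beta\Delta)^{-1}\sum_{j\ge2}u_j(m_j-\tau')$ is nonnegative and independent of $w_1$. Moreover
\begin{equation}\label{EX}
\E(X\mid A)\le\frac{(\lambda_1+\gamma)^2}{\beta\Delta}
\sum_{j\ge2}\frac{\lambda_j-\lambda_1-\beta\Delta}{\lambda_j^2}\le C.
\end{equation}
The function $t\mapsto\Pp(w_1\ge t)$ is convex on $[0,\infty)$. Jensen's inequality gives $\Pp(w_1\ge X)\ge\Pp(w_1\ge\E X)\ge c$.
\end{proof}

\subsection{Lower bounds in dimensions two and three}

Call $(s,w')$ \emph{$K$-admissible} if
\[
\frac N2\le\sum_{j\ge2}w_j\le2N,\quad\sum_{j\ge2}u_j\le K,\quad
|Q(s)|\le K(1+a(s)),\quad a(s)\le N^{0.3}.
\]

\begin{proposition}\label{capture}
Let $d\in\{2,3\}$. For every $K\ge1$ there is $\alpha>0$ with the following property. For each $0<\alpha'<\alpha$ there is $c>0$ such that, with $I=[\alpha'\sqrt N,\alpha\sqrt N]$,
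\[
\Pp(T\le5)\ge\frac c{\sqrt N}\,\E\,\big|\{s\in I:(s,w')\text{ is $K$-admissible}\}\big| .
\]
\end{proposition}

\begin{proof}
We take $\alpha$ small in terms of $K$. Constants may depend on $K,\alpha,\alpha'$ unless stated otherwise. Consider the region
\[
s\in I,\qquad N/2\le\sum_{j\ge2}w_j\le3N,\qquad\sum_{j\ge2}u_j\le K+1.
\]
By Lemma \ref{lem:first}, the equation $\sigma_1=s$ determines $u_1$ there, with
$1/(2\alpha^2)\le n_1\le C$ and $u_1\ge1/(4\alpha^2)$. The same lemma shows that the law of $(\sigma_1,w')$ dominates $cN^{-1/2}ds\otimes\Pp(dw')$ on this region.

Given an admissible point, we will replace one coordinate $u_i$ by $u_i+t$, $0\le t\le1$, and adjust $u_1$ to keep $\sigma_1=s$. The index $i$ will be $2$ or a fixed index $j_0$. We claim that $T\le5$ for a set of $t$ of measure at least $c$. Since the density of $u_i$ is bounded below on $(0,K+1]$, the proposition then follows from Fubini's theorem.

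Let a dot denote $d/dt$, and let $a$ be the value of $a(s)$ at $t=0$. Differentiating $n_1=q_0^2/(s^2n_0)$ gives $\dot n_1=1+\dot u_1=O(1/N)$. Consequently
\begin{equation}\label{dots}
\dot u_1=-1+o(1),\qquad\dot n_2=o(1),\qquad\dot q_1=m_i-m_1+o(1).
\end{equation}
Also $n_2=a^2+O(1)$ and $|q_1|\le Ka+O(1)$.

\smallskip
\emph{Case 1: $a\ge a_0$, where $a_0$ is a large constant.} Take $i=2$. In this case $o(1)$ refers to $\min(a_0,N)\to\infty$. By \eqref{rec} and \eqref{dots}, $\sigma_2\le\sqrt2K\alpha+o(1)\le m_1/2$, and $\sigma_2$ is Lipschitz in $t$ with constant $o(1)$. The vector $\xi=(M-\sigma_2)^{-1}z_2$ is parallel to $y_3$, and
\begin{equation}\label{xi}
\xi_1^2\ge\frac{u_1}{m_1^2},\qquad
\xi_j^2\le\frac{16u_j}{m_j^2}\ \ (m_j\le s/2),\qquad
\sum_{m_j>s/2}\xi_j^2\le\frac{16n_2}{s^2}=O\Big(\frac{a^2}N\Big).
\end{equation}
Thus $\|\xi\|\asymp1$. In the formula $\sigma_3=\langle z_2,M\xi\rangle/(\sqrt{n_2}\|\xi\|)$, the numerator lies in $[n_2,2n_2]$. It has logarithmic derivative $o(1)$, as does $n_2$. On the other hand,
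\[
\frac d{dt}\|\xi\|^2=(m_2-\sigma_2)^{-2}-(m_1-\sigma_2)^{-2}+o(1)\le-c.
\]
Hence $\sigma_3\asymp a$ and $\dot\sigma_3\ge ca$ almost everywhere.

Choose $C$ with $2\sigma_3\le Ca$. There are $O(a^{3/2})$ indices $j\ge3$ with $m_j\le Ca$. Their weights $w_j\le u_jm_j^2$ do not depend on $t$ and have sum $O(a^2)$. By Lemma \ref{lem:weak} and Cauchy--Schwarz, the sums over these indices satisfy
\begin{equation}\label{nonres}
\sum\frac{w_j}{(\sigma_3-m_j)^2}\le a^{7/4},\qquad
\sum\frac{w_j}{|\sigma_3-m_j|}=O(a^{15/8})
\end{equation}
unless $\sigma_3$ lies in a fixed set of measure $O(a^{7/8})$. So \eqref{nonres} holds for at least half of the values of $t$. Fix such a value.

The vector $\zeta=\sigma_3(\sigma_3-M)^{-1}\xi$ is parallel to $y_4$. We split each of the three sums $\|\xi\|^2$, $\|\zeta\|^2$ and $\langle\xi,M\zeta\rangle/m_1$ into four parts, using \eqref{xi}.
\begin{itemize}
\item The index $j=1$ contributes $\xi_1^2+o(1)$.
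\item The indices with $m_j>s/2$ contribute $O(a^3/N)=o(1)$.
\item If $|m_j-\sigma_3|<\sigma_3/2$, then $\xi_j^2=O(w_j/a^4)$. By \eqref{nonres}, these indices contribute $O(a^{-1/8})=o(1)$.
\item For the remaining indices, $|\zeta_j|\le2|\xi_j|$. They contribute at most $C_0K$ in absolute value, with $C_0$ independent of $\alpha$ and $\alpha'$.
\end{itemize}
Since $\xi_1^2\ge1/(2\alpha m_1)^2$, a small $\alpha$ ensures $|\langle y_4,e_1\rangle|\ge1/2$ and $|\sigma_4-m_1|\le\Delta/10$. Lemma \ref{lem:trap} gives $x_5\in\cR$.

\smallskip
\emph{Case 2: $a<a_0$, with $a_0$ now fixed.} Here $n_2\asymp1$. Put $\tilde\sigma=q_1/\sqrt{n_1n_2}$, so that $\sigma_2=|\tilde\sigma|$. Let $b\ge c$ be the value of $|\langle y_2,e_1\rangle|$ at $t=0$. At $t=0$, the index $j=1$ contributes a number in $[0,m_1b]$ to $\tilde\sigma$. The others contribute at most $K(1+a)/\sqrt{n_1n_2}\le3K\alpha$ in absolute value. If $3K\alpha\le\min(m_1,\Delta/10)$, it follows that
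\[
-m_1\le\tilde\sigma(0)\le m_1b+3K\alpha\le m_1+b\Delta/10 .
\]
By \eqref{dots} and (W), for a sufficiently large fixed $i=j_0$ the derivative of $\tilde\sigma$ lies between $2m_1+\Delta$ and a constant. Thus $\tilde\sigma$ spends time at least $c$ in $[m_1+b\Delta/10,\ m_1+3b\Delta/20]$. Since $u_1\ge4$ for small $\alpha$, \eqref{dots} also gives $|\langle y_2,e_1\rangle|\ge3b/4$ throughout. For these $t$, Lemma \ref{lem:trap} gives $x_3\in\cR$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, parts 2 and 3]
First assume (G). Let $V=\alpha\sqrt N$ and $I=[V/3,V]$. Put $\Theta=\log N$ if $d=2$ and $\Theta=\sqrt V$ if $d=3$. The constants chosen below do not depend on the fixed number $\alpha$, which we specify at the end.

Apply (G) with $t=V/3$ and a large constant $h$, and then Markov's inequality. With probability at least $0.9$, half of $[t,2t]$ lies within $ht^{1-d/2}$ of the spectrum of $A$. In that case $M$ has at least $cV^{d/2}$ eigenvalues in $[V/3,3V/4]$ with mutual distances at least $V^{1-d/2}\ge1/\Theta$. With conditional probability tending to one, a quarter of them have $w_j\ge1$. For those, $a(s)\ge\Theta$ on $(m_j,m_j+1/\Theta)$. Hence $a\ge\Theta$ on a subset of $I$ of measure at least $c_1V^{d/2}/\Theta$.

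By (W) and Markov's inequality, with probability at least $0.9$ we also have
\[
\frac N2\le\sum_{j\ge2}w_j\le2N,\qquad\sum_{j\ge2}u_j\le C,\qquad
\sum_{j\geq 2,\ m_j\le2V}w_j\le CV^{d/2},
\]
and the first and last terms of \eqref{Q} are at most $C\Theta$ in absolute value. By Lemma \ref{lem:weak}, for a large constant $K$ the subset of $I$ where $|Q|>K\Theta$ has measure at most $c_1V^{d/2}/(2\Theta)$. By \eqref{a} and the same lemma, the subset where $a>N^{0.3}$ has measure
\begin{equation}\label{biga}
O(V^{d/2}N^{-0.3})=o(V^{d/2}/\Theta).
\end{equation}
Now take $\alpha$ from Proposition \ref{capture}. We obtain $\Pp(T\le5)\ge cV^{d/2-1}/\Theta$. This is a constant for $d=3$ and is $c/\log N$ for $d=2$.

Next let $d=2$, without (G). Choose $K$ so that the first two conditions of admissibility hold with probability at least $1/2$, and take the corresponding $\alpha$. Let $E=\{s\in\R:|Q(s)|\le1\}$. We use the Cauchy law for boundary values of Herglotz functions; compare \cite{AW}. The rational function $-Q$ is real on $\R$ and maps the upper half plane to itself. So the harmonic measure of $E$ at $z$ equals that of $[-1,1]$ at $-Q(z)$, since both are bounded harmonic functions with the same boundary values almost everywhere.

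If $r$ is a fixed positive multiple of $\sqrt N$, Chebyshev's inequality shows that, with probability tending to one,
\[
\operatorname{Re}Q(ir)=\sum_{j\ge2}\frac{u_jm_jr^2}{m_j^2+r^2}\asymp\log N,\qquad
-\operatorname{Im}Q(ir)=\sum_{j\ge2}\frac{u_jm_j^2r}{m_j^2+r^2}\asymp1.
\]
The constants do not depend on the multiple. With $P_r(s)=r/(s^2+r^2)$, this yields $\int_EP_r\asymp(\log N)^{-2}$.

We have $P_r\le\frac2LP_{r/L}$ for $|s|\le r/L$, and $P_r\le\frac2LP_{Lr}$ for $|s|\ge Lr$. For a large constant $L$, at least half of $\int_EP_r$ therefore comes from $r/L\le|s|\le Lr$. Negative $s$ do not contribute, because there $Q(s)\ge Q(-r/L)\to\infty$ in probability. Since $P_r\le1/r$,
\[
|E\cap[r/L,Lr]|\ge cr/(\log N)^2 .
\]
Take $Lr=\alpha\sqrt N$, remove the set estimated in \eqref{biga}, and apply Proposition \ref{capture}.
\end{proof}

\subsection{The shifts in dimension two}

We must keep $\sigma_k$ away both from the spectrum and from the points where $q_k$ vanishes. The difficulty is that all shifts depend on the same vector $w$. However, each number in the list $n_0,q_0,n_1,q_1,\dots$ is a linear form in $w$ whose coefficients are determined by its predecessors. We will move $w$ along a line that preserves the entire past, using the following standard fact about conditioning.

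\begin{lemma}\label{lem:line}
Let $w$ have density $f$ on $\R^N$. For $1\le i\le r$ let $X_i=\langle c_i,w\rangle$, where $c_i$ is a Borel function of $X_1,\dots,X_{i-1}$. Let $v$ be a Borel function of $X=(X_1,\dots,X_r)$ that is orthogonal to all $c_i$. On the event $v\ne0$, the vector $X$ is constant on the line $w+\R v$. Conditionally on this line, $w$ has density proportional to $f$.
\end{lemma}

\begin{proof}
Constancy follows by induction on $i$. Suppose that, given $X_1,\dots,X_{i-1}$, the vector $w$ has density proportional to $f$ on an affine subspace. There $X_i$ is an affine function, so Fubini's theorem gives the same statement with $i$ in place of $i-1$. On the last subspace, $v$ is a constant direction, and we apply Fubini's theorem once more.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 4]
Let $S=\log N$. Call an event \emph{likely} if its complement has probability $O(S^{-\kappa})$ for some $\kappa>0$. Write $X\approx Y$ if $S^{-\eps}\le X/Y\le S^\eps$ is likely for every $\eps>0$. For example, $u_1\approx n_1\approx1$, and hence $\sigma_1\approx\sqrt N$.

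Fix $k_0$. Choose, as a function of $A$, a maximal family of eigenvalues $m_j$ with mutual distances at least $1$, and call them \emph{marked}. Say that $s$ is
\begin{itemize}
\item \emph{$D$-full} if $[s,s+D]$ contains at least $D^{1/4}$ marked eigenvalues;
\item \emph{$D$-rich} if $[s,s+D]$ contains at least $2k_0+1$ marked eigenvalues with $w_j\in[1,2]$.
\end{itemize}
Apply (G) to $\lceil D^{1/4}\rceil$ subintervals of $[s+1,s+D-1]$ of length $D^{1/2}$ that are more than $2$ apart. For large $D$ and $D^2\le t\le N^{0.55}$, this gives
\begin{equation}\label{full}
\E\,|\{s\in[t,2t]:s\text{ is not $D$-full}\}|\le CtD^{-1/4}.
\end{equation}

We prove the following statement by induction on $1\le k\le k_0$:
\begin{quote}
$(H_k)$\quad $n_1,\dots,n_{k+1}\approx1$ and $|q_1|,\dots,|q_k|\approx S$, and for every $\delta>0$ it is likely that $\sigma_k$ is $S^\delta$-rich.
\end{quote}
By \eqref{rec}, it implies $\sigma_2,\dots,\sigma_{k+1}\approx S$. This proves the theorem, since $T\le k$ forces $\sigma_k<\tau$.

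The lower bound on $n_{k+1}$ is automatic, because $n_{k+1}\ge u_1$ when $\sigma_1,\dots,\sigma_k>m_1$. So it suffices to show, for each small $\delta>0$ and $D=S^\delta$, that it is likely that
\begin{equation}\label{goal}
n_{k+1}\le D^C,\qquad D^{-C}\le|q_k|/S\le D^C,\qquad\sigma_k\text{ is $D$-rich}.
\end{equation}
We put $L=S^\eps$, with $\eps$ much smaller than $\delta$. Exponents $C$ may depend on $k_0$, but not on $\delta$ or $\eps$.

\smallskip
\emph{The case $k=1$.} Let $V=L\sqrt N$. By Lemma \ref{lem:first}, on a likely event $\sigma_1$ lies in $[\sqrt N/L,V]$ and has conditional density at most $L^C/\sqrt N$ given $A,w'$. The first term in \eqref{Q} has mean of order $S$ and bounded variance, so it is likely of order $S$. It is also likely that the last term is $O(L)$, that $n_1\le L$, and that $\sum_{m_j\le2V}w_j\le CV$.

By Lemma \ref{lem:weak} and \eqref{a}, we then have $Q(s)\asymp S$ and $a(s)\le5D$ outside a set of measure $O(V/D)$. Given $A$, a $D$-full point fails to be $D$-rich with probability at most $\exp(-cD^{1/4})$. Together with \eqref{full}, this shows that the excluded points of $[\sqrt N/L,V]$ have expected measure $O(VD^{-1/4})$. They depend only on $A,w'$. Hence \eqref{goal} fails on the likely event with probability at most $L^CD^{-1/4}$, which proves $(H_1)$.

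\smallskip
Now let $k\ge2$ and assume $(H_{k-1})$. Let $\cE$ be the event on which
\begin{itemize}
\item $L^{-1}\le n_k\le L$, $\sigma_1\ge N^{1/3}$, and $S/L\le\sigma_i\le SL$ for $2\le i\le k$;
\item $\sigma_{k-1}$ is $L$-rich;
\item $w_j\le L$ whenever $m_j\le S^2$, and every $D$-full point of $[0,SL]$ is $D$-rich.
\end{itemize}
This event is likely. For the last item, take a union bound over $O(S^2)$ indices and over $O(S^2)$ blocks of $\lceil D^{1/4}\rceil$ consecutive marked eigenvalues.

\smallskip
\emph{Step 1: a line that preserves the past.} Condition on $A$. The vector $X=(n_0,q_0,\dots,n_{k-1},q_{k-1})$ determines $\sigma_1,\dots,\sigma_{k-1}$, the function $\phi_k$, and $\Lambda=|q_{k-1}|/\sqrt{n_{k-1}}$. We have
\begin{equation}\label{Lambda}
n_k=\Lambda^2/\sigma_k^2 .
\end{equation}
Select $2k+1$ marked eigenvalues in $[\sigma_{k-1},\sigma_{k-1}+L]$ by prescribing their ranks in this interval, and call them \emph{nodes}. Let $\cE'$ be the part of $\cE$ on which the nodes exist and have $w_j\in[1,2]$. At most $L^C$ such events cover $\cE$, so we may work with one of them.

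Let $\ell_j$ be the Lagrange basis polynomials of the nodes. Define
\[
v_j=\ell_j(\sigma_{k-1})/\phi_k(m_j)^2
\]
at the nodes, and $v_j=0$ elsewhere. Then
\begin{equation}\label{lagr}
\sum_jv_j\phi_k(m_j)^2p(m_j)=p(\sigma_{k-1})\qquad\text{whenever }\deg p\le2k .
\end{equation}
For $i<k$, the forms $n_i$ and $q_i$ have coefficient functions $\phi_i^2$ and $m\phi_i\phi_{i+1}$. Each equals $\phi_k^2p$ for a polynomial $p$ of degree at most $2k$ that vanishes at $\sigma_{k-1}$. By \eqref{lagr}, Lemma \ref{lem:line} applies. Taking $p=1$ gives $n_k(w+tv)=n_k(w)+t$.

On a line that meets $\cE'$, we have $|\ell_j(\sigma_{k-1})|\le L^{2k}$. At a node, the factor $\sigma_{k-1}/((m_j-\sigma_0)|\sigma_{k-1}-m_j|)$ of $|\phi_k(m_j)|$ is at least $1/(2L)$, and every other factor is at least $1/(2L^2)$. Hence $\|v\|_\infty\le L^C$.

Starting from a point of $\cE'$, the density of $w$ changes by a bounded factor for $|t|\le1/(2\|v\|_\infty)$. So the conditional density of $n_k$ on the line is at most $L^C$ at points of $\cE'$. By \eqref{Lambda}, $|dn_k/d\sigma_k|\le2L^2/S$ there. Consequently, for every set $B\subset[S/L,SL]$ that depends only on $A$ and the line,
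\begin{equation}\label{avoid}
\Pp(\cE'\cap\{\sigma_k\in B\})\le L^CS^{-1}\,\E|B| .
\end{equation}
In the next two steps we construct such a set $B$, outside which \eqref{goal} holds on $\cE'$. It is empty for lines that miss $\cE'$. We write $\sigma=\sigma_k$.

\smallskip
\emph{Step 2: richness and the bound on $n_{k+1}$.} Put in $B$ the points that are not $D$-full, the points within $S/D$ of one of $\sigma_2,\dots,\sigma_{k-1}$, and the points where $\sum_{m_j\le2SL}(\sigma-m_j)^{-2}>D^2$. By \eqref{full} and Lemma \ref{lem:weak}, their expected measure is $O(SLD^{-1/4})$. If $\sigma\notin B$, then $\sigma$ is $D$-rich. In the sum
\[
n_{k+1}=\sum_jw_j\phi_k(m_j)^2\frac{\sigma^2}{(\sigma-m_j)^2},
\]
the terms with $|m_j-\sigma|\ge S/(2D)$ contribute at most $4D^2L^2n_k$. For the others, $m_j\in[\sigma/2,2SL]$ and $|m_j-\sigma_i|\ge S/(2D)$ for $2\le i<k$. Hence $w_j\sigma^2\phi_k(m_j)^2\le D^C$, and so $n_{k+1}\le D^C$.

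\smallskip
\emph{Step 3: no cancellation in $q_k$.} We have
\[
\frac{q_k}\sigma=\sum_jw_j\phi_k(m_j)^2\frac{m_j}{\sigma-m_j}.
\]
Let $\eta=1/(8k)$, and assume that $\delta$ is much smaller than $\eta$. Partition the indices into
\[
Z_1=\{j:m_j>S^2\},\qquad Z_i=\{j:|m_j-\sigma_i|\le S^{1-\eta}\}\quad(2\le i<k),
\]
and the remaining set $Z_0$. In case of overlap, assign an index to the largest $i$. All nodes lie in $Z_{k-1}$, also when $k=2$. Put $b_i=\sum_{j\in Z_i}w_j\phi_k(m_j)^2$, so that $b_i\geq 0$ and $\sum_{i\ge0}b_i=n_k\le L$ on $\cE'$.

For $j\in Z_0$ we have $|\phi_k(m_j)|\le4(LS^\eta)^k/m_j$. Therefore
\[
\sum_{j\in Z_0}w_j\phi_k(m_j)^2m_j\le L^CS^{1/4}\le S^{1/3}.
\]
These weights are constant on the line. By Lemma \ref{lem:weak}, after adding a set of measure at most $2S^{2/3}$ to $B$, the contribution of $Z_0$ to $q_k/\sigma$ is at most $S^{-1/3}$ in absolute value.

Set $\psi_1=-1$, and $\psi_i(\sigma)=\sigma_i/(\sigma-\sigma_i)$ for $2\le i<k$. For $\sigma\notin B$ and $j\in Z_i$ with $i\ge1$, we have $m_j/(\sigma-m_j)=\psi_i(\sigma)+O(D^CS^{-\eta})$. Thus
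\begin{equation}\label{R}
\frac{q_k}\sigma=R(\sigma)+O(S^{-\eta/2}),\qquad
R(\sigma)=\sum_{i=1}^{k-1}b_i\psi_i(\sigma),\qquad|R(\sigma)|\le D^C .
\end{equation}
Along the line only $b_{k-1}$ varies, and by \eqref{Lambda} it equals $\Lambda^2/\sigma^2$ minus a constant. Hence
\[
p(\sigma)=\sigma^2R(\sigma)\prod_{i=2}^{k-1}\Big(1-\frac\sigma{\sigma_i}\Big)
\]
is a polynomial of degree at most $k$, determined by the line. Since $\psi_{k-1}(0)=-1$, we have $p(0)=-\Lambda^2$. So $p(\sigma)=-\Lambda^2\prod_l(1-\sigma/r_l)$, with at most $k$ complex roots $r_l$.

Add to $B$ the points within $S/D$ of a root. For $\sigma\notin B$,
\[
\Big|1-\frac\sigma{r_l}\Big|\ge\frac{|r_l-\sigma|}{|r_l-\sigma|+\sigma}\ge\frac1{2DL},
\qquad\Big|1-\frac\sigma{\sigma_i}\Big|\le L^2 .
\]
It follows that $|R(\sigma)|\ge D^{-C}\Lambda^2/\sigma^2=D^{-C}n_k$. For small $\delta$ this dominates the error in \eqref{R}, and \eqref{goal} holds.

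Altogether $\E|B|=O(SLD^{-1/4})$. Summing \eqref{avoid} over the choices of nodes, we find that \eqref{goal} fails on $\cE$ with probability at most $L^CD^{-1/4}$. This is a negative power of $S$ when $\eps$ is small, which proves $(H_k)$.
\end{proof}

\section{Finite difference Laplacians}

The simplest example is a matrix with $\lambda_j=j^{2/d}$. It satisfies (W), and also (G) for $d=2,3$. Thus Newton's method succeeds in five steps with probability bounded below for $\operatorname{diag}(j^2)$ and $\operatorname{diag}(j^{2/3})$, but in no fixed number of steps for $\operatorname{diag}(1,2,\dots,N)$.

Now let $\theta$ be uniform on $[1,2]^d$. Let $A$ be the standard finite difference Dirichlet Laplacian on the box with sides $\theta_i^{-1/2}$, each divided into $n$ equal parts. Then $N=(n-1)^d$, and the eigenvalues are
\[
\theta_1\mu_{k_1}+\dots+\theta_d\mu_{k_d},\qquad
\mu_k=4n^2\sin^2\frac{k\pi}{2n},\qquad1\le k_i<n .
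\]

\begin{proposition}\label{box}
These matrices satisfy {\rm(W)}, and for $d=2,3$ they satisfy {\rm(G)}.
\end{proposition}

\begin{proof}
Hypothesis (W) follows from $4k^2\le\mu_k\le\pi^2k^2$ and $\mu_2-\mu_1\to3\pi^2$.

For (G), fix $s\in[t,2t]$ and put $H=\sqrt s$. It suffices to show that $[s,s+ht^{1-d/2}]$ misses the spectrum with probability $O(1/h)$. Put $\xi=s/\theta_1$, and $\eta_i=\theta_i/\theta_1$ for $i\ge2$. The law of $(\xi,\eta)$ has bounded density with respect to the uniform law on $[s/2,s]\times[1/2,2]^{d-1}$, so we may estimate the probability of failure under the latter.

Since $s=o(n^2)$, consecutive $\mu_k$ of order $s$ differ by an amount of order $H$. Let $\mathcal B$ consist of the indices $b=(b_2,\dots,b_d)$ with all $\mu_{b_i}\in[s/32,s/16]$. It has $\asymp H^{d-1}$ elements. With $p=chH^{1-d}$, set
\[
Y_b=\xi-\sum_{i\ge2}\eta_i\mu_{b_i}\in[s/4,s],\qquad
\Sigma=\bigcup_k\,[\mu_k-p(\mu_k-\mu_{k-1}),\ \mu_k].
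\]
For small $c$, each event $E_b=\{Y_b\in\Sigma\}$ produces an eigenvalue in the required interval. A subinterval of $[s/4,s]$ of length $l$ meets $\Sigma$ in measure $pl+O(pH)$. Integrating in $\xi$ gives $\Pp(E_b)=p(1+O(1/H))$.

For $b\ne b'$, choose $i$ with $|b_i-b_i'|=\|b-b'\|_\infty=:r$. Use $(Y_b,\eta)$ as coordinates, and fix all of them except $\eta_i$. Then $\eta_i$ ranges over an interval, on which $Y_{b'}$ is affine with slope at least $cHr$ in absolute value. So $E_{b'}$ occupies a fraction $p$ of this interval, up to a length $O(p/r)$. Integrating over $Y_b\in\Sigma$ and any remaining coordinate gives
\[
\Pp(E_b\cap E_{b'})=p\,\Pp(E_b)+O(p^2/r).
\]
Since $r=O(H)$, the covariance of the two indicators is $O(p^2/r)$. The expected number of events that occur is of order $h$. By Chebyshev's inequality, none occurs with probability $O(1/h+H^{-1}\log H)=O(1/h)$.
\end{proof}

\begin{corollary}
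All parts of Theorem \ref{main} hold for the Laplacian on a random box, with probabilities taken over the box and the starting point. For $d=1$ and $\gamma\le2$, moreover, $\Pp(T\le3)>1/2$ for all large $N$.
\end{corollary}

\begin{proof}
Only the last assertion remains. Let $n\to\infty$ and then $\beta\to1/2$ in \eqref{EX}. By dominated convergence, the limiting bound is at most
\[
\Big(1+\frac2{\pi^2}\Big)^2\cdot\frac23\sum_{j\ge2}\frac{j^2-5/2}{j^4}<0.43 ,
\]
whereas the median of $w_1$ exceeds $0.45$.
\end{proof}

\begin{corollary}
For the five point Dirichlet Laplacian on the L-shaped domain of \cite{Kim}, with mesh size $1/n$, we have $\Pp(T\le5)\ge c/(\log N)^2$ for all large $n$.
\end{corollary}

\begin{proof}
Interlacing with the matrices of an inscribed and a circumscribed square, together with $\lambda_N\le8n^2$, gives $\lambda_j\asymp j$. The first two eigenvalues converge to the first two Dirichlet eigenvalues of the domain \cite{BH}, which are distinct. So (W) holds, and part 3 of Theorem \ref{main} applies.
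\end{proof}

\begin{remark}
The Rayleigh quotient iteration has no such preference on boxes. Let $\rho_k$ be its shifts, and put $r_k=\|(A-\rho_k)^{-1}y_k\|^{-1}$ for its unit iterates $y_k$. The Kahan--Parlett residual inequality \cite{Pa} gives $|\rho_{k+1}-\rho_k|\le r_k\le r_0$. In probability, $\rho_0=(\frac12+o(1))\lambda_N$. For each small fixed $\eps$, a fraction at least $c\eps$ of the eigenvalues lies within $\eps\lambda_N$ of $\lambda_N/2$, so $r_0\le C\sqrt\eps\,\lambda_N$ with probability tending to one. Hence $\rho_k=(\frac12+o(1))\lambda_N$ for every fixed $k$.
\end{remark}

\section{Conclusion}

The preference for the smallest eigenvalue observed in \cite{Kim} is real, and it comes from the mixed quotient $\langle y_k,My_{k+1}\rangle$ that Newton's method uses as its shift. Under (W) and (G), success in a bounded number of steps survives mesh refinement in dimensions one and three. In dimension two, a logarithmic divergence holds the shifts near $\log N$, and the probability of such success tends to zero logarithmically.

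Three questions remain open. We have not determined whether the probability of eventual convergence to $\lambda_1$, with no limit on the number of steps, tends to zero in dimension two. We have not verified (G) for the L-shaped domain, so only the lower bound is proved there. Finally, for $d\ge4$ the sum $\sum\lambda_j^{-2}$ is unbounded, and already the first step requires a different analysis.

\end{document}
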